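# Minimax Limits for Evaluating the Worst-Case Loss over Parametric Robustness Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the worst-case loss of a fixed model over a parametric robustness set can be estimated from training data. We consider bounded losses, $d$-dimensional linear shifts of norm at most $\lambda=O(1)$ in binary or unit-variance Gaussian mechanisms, and $n\ge d$ samples. The mechanisms are either known, or are unknown binary tables with one shift parameter per entry. Over this class, the minimax error is
$$
n^{-1/2}+\lambda^2\sqrt{d/n}+\min\left\{\lambda\sqrt{d/n},\ \lambda^{5/3}n^{-1/3}\right\},
$$
up to constants in the first two terms and a factor $d^{o(1)}$ in the last. The lower bound holds for all estimators, even when the shifting variables are independent fair coins. The rate shows how far the second-order method of Thams, Oberst and Sontag can be improved. In the coin model with $d\ge3$, a bias-corrected version of their method is optimal if and only if $n\lesssim d/\lambda^2+\lambda^{-6}$. For larger samples a computationally expensive estimator does better, but no estimator avoids the cube-root term.

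## 1 Introduction

Before deploying a model, one would like to know how badly it could perform under plausible changes in distribution. Thams, Oberst and Sontag (2022) describe such changes by a parameter $\delta\in\mathbb R^d$ that perturbs selected causal mechanisms. Their target is
$$
F^*=\sup_{\|\delta\|_2\le\lambda}F(\delta),\qquad F(\delta)=\mathbb E_\delta[\ell],\tag{1}
$$
where $\ell$ is the loss of the model. Only $n$ samples from the unshifted distribution are available. They estimate the gradient and Hessian of $F$ at zero and maximize the resulting quadratic.

In this paper, we ask how well **any** method can estimate $F^*$. We use the following running example.

**Example 1** (Changes in image attributes). An image has binary attributes $W_1,\dots,W_m$, such as glasses or a hat, and $\ell$ indicates a classification error. A shift adds a separate parameter to the log-odds of each attribute, for each configuration of its parents. The CelebA experiment of Thams et al. has this form, with $d=31$, $n=1000$ and $\lambda=2$.

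There are two difficulties. The first is truncation: a quadratic misses third-order effects, which can have size $\lambda^3$. The second is selection: maximizing a noisy objective also maximizes its noise. In Example 1, Thams et al. report that maximized importance sampling predicts an accuracy of $0.821$ for shifts whose true accuracy averages $0.889$. Gradient noise alone can inflate a maximum by order $\lambda\sqrt{d/n}$.

Each difficulty can be treated separately. Using the whole function $F$ removes the truncation error, and for a quadratic the gradient noise can be corrected. We show that the two remedies cannot be fully combined, and we find the exponents of the trade-off.

We make three contributions, under the assumptions of Section 2.

1. We prove a lower bound for all estimators. It has a regime in which the error decays like $n^{-1/3}$, although $F$ is analytic and each value $F(\delta)$ can be estimated at rate $n^{-1/2}$ (Section 3.1).
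2. We give an estimator that matches this bound up to a subpolynomial factor, on any causal graph (Section 3.2).
3. We give a polynomial-time correction of the second-order method for known mechanisms, and identify when it is optimal. We also compare estimating the worst-case loss with finding a worst-case shift (Section 3.3).

### 1.1 Related Work

**Worst-case evaluation:** Thams et al. (2022) bound the truncation error for a shift in one variable and compare variances at a fixed shift. They give no finite-sample bound for (1), and no lower bound. Estimation theory exists for divergence balls, worst-case subpopulations and related stability measures (Duchi and Namkoong, 2021; Subbaswamy et al., 2021; Namkoong et al., 2022; Li et al., 2024). Those are different estimands. We know of no earlier minimax rate for (1).

**Estimating optimal values:** The closest statistical results concern linear contextual bandits, where the optimal value can sometimes be estimated from fewer samples than an optimal policy requires (Kong et al., 2020; Lee et al., 2023). Gupta et al. (2021) correct selection bias for linear objectives, and Yang and Yuan (2026) study local minimax risk for them. Our objective is nonlinear, and the cube-root term comes from the interaction of its cubic part with noise in its linear part.

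**Techniques:** Debiasing quadratic functionals with products of independent estimates is classical (Bickel and Ritov, 1988). So are two-prior lower bounds for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Our priors use the correlation recursion familiar from random networks (Daniely et al., 2016). Reducing a polynomial with bounded coefficient norm to a few important directions appears in tensor optimization (de la Vega et al., 2005; Bakshi et al., 2024). Our treatment of the remaining directions is in the spirit of the entropy bounds of Latała (2006). We also use the hidden convexity of the trust region problem (Conn et al., 2000) and median-of-means estimation (Lugosi and Mendelson, 2019).

## 2 Defining the estimation problem

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the closed unit ball. Throughout, $n\ge d$ and $0<\lambda\le\bar\lambda$, where $\bar\lambda$ is any fixed number. Positive constants $c,C$ depend only on $\bar\lambda$ and may change between lines.

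**Assumption 1** (Mechanisms and shifts). The loss lies in $[0,1]$, and the distribution factorizes over a directed acyclic graph. The shifting variables $W_1,\dots,W_m$ are scalar and are listed in topological order. Given its parents $Z_i$, the variable $W_i$ has density
$$
\exp\{\eta_i(Z_i)W_i-h_i(\eta_i(Z_i))\}
$$
with respect to a base measure, where $h_i''\le1$ on $\mathbb R$. A shift $\delta=(\delta_1,\dots,\delta_m)\in\mathbb R^d$ adds $s_i=\langle D_i(Z_i),\delta_i\rangle$ to $\eta_i(Z_i)$. The functions $D_i$ are known and satisfy $\|D_i\|\le1$.

This covers binary and unit-variance Gaussian mechanisms. The other mechanisms are unrestricted. We observe $n$ independent copies of $\ell$ and of all the pairs $(W_i,Z_i)$.

**Assumption 2** (What is known). One of the following holds.

- (a) The functions $\eta_i$ are known.
- (b) Each $W_i$ is binary, each $Z_i$ takes finitely many values, and $D_i(Z_i)$ is the indicator vector of its value. The functions $\eta_i$ may be unknown.

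**Example 1** (Continued). The attribute model satisfies Assumptions 1 and 2(b). Its simplest case is the *coin model*, with $d$ independent fair coins and $s_i=\delta_i$. The *Gaussian model* instead has $W\sim\mathcal N(\delta,I_d)$. In both, only the law of $\ell$ given $W$ is unknown.

**Definition 1** (Minimax error). The *error* of an estimator over a model is the infimum of all $r$ such that, for every distribution in the model, the estimate is within $r$ of $F^*$ with probability at least $2/3$. The *minimax error* is the infimum of this quantity over estimators.

## 3 Limits on evaluation of the worst-case loss

Our bounds involve an effective dimension that grows with the sample size,
$$
K=\min\left\{d,\ \lceil(\lambda^4n)^{1/3}\rceil\right\}.
$$
All proofs are in the appendix.

### 3.1 A lower bound for all estimators

**Theorem 1.** *In both the coin model and the Gaussian model, with $\ell\in\{0,1\}$, the minimax error is at least*
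$$
c\left(\frac1{\sqrt n}+\lambda^2\sqrt{\frac dn}+\lambda\sqrt{\frac Kn}\;e^{-C(\log\log(K+16))^2}\right).
$$

The first term is the cost of estimating the training loss. The second is the cost of detecting a low-rank shift Hessian.

For intuition about the third, take a random cubic in $k$ variables whose coefficients have unit Euclidean norm. It has size $\lambda^3/k$ on the robustness set. Gradient noise in the same variables has size $\lambda\sqrt{k/n}$. The cubic can therefore control the location of the maximum as long as $k\lesssim(\lambda^4n)^{1/3}$.

Our construction uses this control to make the worst-case shift evaluate a random circuit. One block of the gradient is the input of the circuit. Another block is its output, multiplied by a hidden sign. The sign changes $F^*$, but noisy observations of the two blocks reveal almost nothing about it.

### 3.2 A matching estimator

**Theorem 2.** *Under Assumptions 1 and 2, there is an estimator with error at most*
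$$
C\left(\frac1{\sqrt n}+\lambda^2\sqrt{\frac dn}+\lambda\sqrt{\frac{K\log(K+2)}n}\right).
$$

In the main case, the estimator approximates (1) by the largest of $\exp(O(K\log K))$ concave programs, chosen independently of the gradient estimates. It corrects the selection bias within each program and then takes the maximum. Selection among the programs costs the third term.

### 3.3 When is second order enough?

Let $F^*_{\rm Taylor}$ be the maximum, over $\|\delta\|\le\lambda$, of the second-order Taylor polynomial of $F$ at zero. This is the population target of Thams et al.

Suppose the mechanisms are known, and let $w_\delta$ be the density ratio of the shifted to the unshifted distribution. Split the sample into three equal parts. On the first, let $H$ be $\lambda$ times the average of $\ell\nabla^2w_0$. On the other two, let $y_1,y_2$ be the averages of $\ell\nabla w_0$. Put $\tau=d^{1/4}/\sqrt n$, and let $\nu$ be the positive part of the largest eigenvalue of $H$. Define
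$$
\hat F=\hat{\mathbb E}[\ell]+\frac\lambda2\min_{\mu\in\{\tau,2\tau,\dots,\lceil1/\tau\rceil\tau\}}
\left\{y_1^\top\big((\nu+\mu)I-H\big)^{-1}y_2+\nu+\mu\right\}.\tag{2}
$$
This is the dual of the trust region problem, with its two copies of the gradient estimated independently. It needs one eigendecomposition and a scalar search.

**Proposition 1.** *Under Assumptions 1 and 2(a), with probability at least $2/3$,*
$$
|\hat F-F^*_{\rm Taylor}|\le C\big(n^{-1/2}+\lambda^2\sqrt{d/n}\big).
$$
*Moreover, $|F^*-F^*_{\rm Taylor}|\le C\lambda^3$.*

**Corollary 1.** *Consider the coin or Gaussian model, along any sequence with $3\le d\le n$ and $\lambda\le\bar\lambda$. The error of (2) is within a constant factor of the minimax error if and only if $n=O(d/\lambda^2+\lambda^{-6})$.*

Finding the shift has a simpler rate.

**Proposition 2.** *Under Assumptions 1 and 2, one can select a feasible $\hat\delta$ such that $F^*-F(\hat\delta)\le C\lambda\sqrt{d/n}$ with probability at least $2/3$. In the coin and Gaussian models with $d\ge C$, no rule has this guarantee with $c\lambda\sqrt{d/n}$.*

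## 4 Illustrative examples

**Increasing the sample size:** Take the coin model with $\lambda=d^{-1/4}$. The table gives errors multiplied by $\sqrt n$, up to factors $d^{o(1)}$.

| Sample size | Estimator (2) | Best estimate of $F^*$ | Best choice of shift |
|---|---|---|---|
| $d\le n\le d^{3/2}$ | $1$ | $1$ | $d^{1/4}$ |
| $d^{3/2}\le n\le d^{5/2}$ | $(n/d^{3/2})^{1/2}$ | $1$ | $d^{1/4}$ |
| $d^{5/2}\le n\le d^4$ | $(n/d^{3/2})^{1/2}$ | $(n/d^{5/2})^{1/6}$ | $d^{1/4}$ |
| $n\ge d^4$ | $(n/d^{3/2})^{1/2}$ | $d^{1/4}$ | $d^{1/4}$ |

At first, the worst-case loss is as easy to estimate as the training loss. Eventually it is as hard to estimate as the worst-case shift is to find. The cube-root regime connects the two.

**Increasing the radius:** Take the coin model with $n^{1/5}\le d\le n^{2/5}$, and ask for error $O(n^{-1/2})$. The second-order estimator achieves this up to radius $\lambda\asymp n^{-1/6}$. The largest radius achievable by any method is $n^{-1/10+o(1)}$.

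## 5 Conclusion

We have determined the exponents of the minimax error for worst-case evaluation over Euclidean parametric robustness sets. With a bias correction, second-order evaluation is optimal over an explicit range of sample sizes. Outside that range it can be improved, up to a cube-root limit.

The results have limitations. A subpolynomial gap remains in the third term, which dominates only for small shifts and large samples. The estimator of Theorem 2 is not computationally efficient. The lower bound is a worst case over losses, so particular models may be easier. We do not treat growing radii, unbounded losses, or unknown mechanisms with continuous parents.

# Appendix

- Appendix A states the published tools that we use.
- Appendix B bounds the density ratios and constructs preliminary estimates.
- Appendix C proves Theorem 1.
- Appendix D proves Proposition 1 and Theorem 2.
- Appendix E proves Corollary 1 and Proposition 2.

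Auxiliary notation in Appendices C and D is local to each. We may assume that $n$ exceeds a constant when proving upper bounds.

## A Standard tools

Let $\Gamma$ denote a standard Gaussian vector. A vector $\xi$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. We write $\|\cdot\|_{\psi_2}$ for the subgaussian norm of a scalar variable.

**(T1) Talagrand's comparison** (Vershynin, Section 8.6). Let $T$ be a bounded Euclidean set containing zero. If $X_0=0$ and $\|X_s-X_t\|_{\psi_2}\le\|s-t\|$ on $T$, then $\mathbb E\sup_T|X_t|\le C\,\mathbb E\sup_T\langle\Gamma,t\rangle$. In particular, $\mathbb EN(\xi)\le C\sigma\,\mathbb EN(\Gamma)$ for every seminorm $N$ and every $\sigma$-subgaussian $\xi$.

**(T2) Dual Sudakov inequality** (Ledoux and Talagrand, Section 3.3). For $k\ge1$, every subset of $\mathbb B$ is covered by at most $e^k$ balls of $N$-radius $C\,\mathbb EN(\Gamma)/\sqrt k$, with centers in the subset.

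**(T3) Gaussian matrix series** (Tropp, Chapter 4). For symmetric $d\times d$ matrices $M_a$,
$$
\mathbb E\Big\|\sum_a\Gamma_aM_a\Big\|\le\sqrt{2\log(2d)}\,\Big\|\sum_aM_a^2\Big\|^{1/2}.
$$

**(T4) Bilinear concentration** (Vershynin, Section 6.2). For independent $\sigma$-subgaussian $\xi_1,\xi_2$ and a fixed matrix $M$, with probability at least $1-2e^{-t}$,
$$
|\xi_1^\top M\xi_2|\le C\sigma^2\big(\|M\|_F\sqrt t+\|M\|t\big).
$$

**(T5) Hypercontractivity** (O'Donnell, Chapters 9 and 11). A multilinear polynomial $p$ of degree at most three in independent signs or standard Gaussians satisfies $\|p\|_{L^q}\le(q-1)^{3/2}\|p\|_{L^2}$ for $q\ge2$.

## B Density ratios and preliminary estimates

Let $\epsilon_i=W_i-\mathbb E[W_i\mid Z_i]$, and let $S=(\epsilon_iD_i)_i$ be the score. Since $h_i''\le1$, we have $\mathbb E[e^{t\epsilon_i}\mid Z_i]\le e^{t^2/2}$. Successive conditioning shows that $S$ is $1$-subgaussian.

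The density ratio is $w_\delta=\exp(\langle S,\delta\rangle-\Upsilon(\delta))$, where
$$
\Upsilon(\delta)=\sum_i\big[h_i(\eta_i+s_i)-h_i(\eta_i)-s_ih_i'(\eta_i)\big].
$$
Both $\Upsilon$ and its gradient vanish at zero, and $0\preceq\nabla^2\Upsilon\preceq I$. Hence, for unit $u,v$ and $\|\delta\|\le\bar\lambda$,
$$
w_\delta+|\nabla w_\delta[u]|+|\nabla^2w_\delta[u,v]|\le C\mathcal Y,\qquad\|\mathcal Y\|_{L^2}\le C,\tag{3}
$$
where $\mathcal Y=e^{\langle S,\delta\rangle}(1+|\langle S,u\rangle|)(1+|\langle S,v\rangle|)$.

Write
$$
F(\delta)=F(0)+\langle g,\delta\rangle+G(\delta),\qquad g=\mathbb E[\ell S].
$$
Then $\|g\|\le1$ and $|G(\delta)|\le C\|\delta\|^2$.

**Lemma 1.** *Let $\kappa=160$. For $\|\delta\|<\kappa^{-1/2}$ we have $F(\delta)=\sum_{r\ge0}T_r[\delta^{\otimes r}]$, where the $T_r$ are symmetric tensors with $\|T_r\|_F\le\kappa^{r/2}$.*

*Proof.* Condition on $Z_i$, and consider the factor
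$$
e^{s\epsilon_i}/\mathbb Ee^{s\epsilon_i}=\sum_{j\ge0}a_{i,j}s^j.
$$
For complex $|s|\le1/4$, the denominator differs from one by at most $|s|^2\mathbb Ee^{|\epsilon_i|}<1/2$. The factor is thus analytic there, with mean one and second absolute moment at most $5$. So $a_{i,0}=1$, and for $j\ge1$ Cauchy's formula gives $\mathbb Ea_{i,j}=0$ and $\mathbb Ea_{i,j}^2\le80^j$. Cauchy–Schwarz with weights $2^{-j}$ yields
$$
\mathbb E\Big[\Big(\sum_jc_ja_{i,j}\Big)^2\,\Big|\,Z_i\Big]\le\sum_j\kappa^jc_j^2.\tag{4}
$$

Take finitely many fixed tensors $B_{\mathbf j}$ of the matching shapes, indexed by $\mathbf j=(j_1,\dots,j_m)$. We claim that, given the variables preceding $W_1$,
$$
\mathbb E\Big(\sum_{\mathbf j}\Big\langle B_{\mathbf j},\bigotimes_ia_{i,j_i}D_i^{\otimes j_i}\Big\rangle\Big)^2\le\sum_{\mathbf j}\kappa^{|\mathbf j|}\|B_{\mathbf j}\|_F^2.
$$
We use induction on $m$. Conditioning on all variables preceding $W_2$ fixes the contracted tensors $\sum_{j_1}a_{1,j_1}B_{\mathbf j}[D_1^{\otimes j_1}]$, and the induction hypothesis applies to them. We then average over $W_1$, using (4) on each entry. Contraction with $D_1$ does not increase the Frobenius norm, which proves the claim.

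The degree-$r$ part of $w_\delta$ is $\langle\Omega_r,\delta^{\otimes r}\rangle$, where $\Omega_r=\sum_{|\mathbf j|=r}\bigotimes_ia_{i,j_i}D_i^{\otimes j_i}$. The summands occupy disjoint blocks. The claim therefore gives $\mathbb E\langle B,\Omega_r\rangle^2\le\kappa^r\|B\|_F^2$ for every $B$. So the series for $w_\delta$ converges in $L^2$, and $\|\mathbb E[\ell\Omega_r]\|_F\le\kappa^{r/2}$. Let $T_r$ be the symmetrization of $\mathbb E[\ell\Omega_r]$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, split the sample into four equal parts. There are estimates $\hat F_0,\tilde G$ computed from the first two parts, vectors $y_1,y_2$, and an event of probability at least $0.95$ on which*
$$
|\hat F_0-F(0)|\le C/\sqrt n,\qquad\sup_{\|\delta\|\le\lambda}|\tilde G(\delta)-G(\delta)|\le C\lambda^2\sqrt{d/n}.
$$
*Given this event and the first two parts, $y_j=g'+\xi_j$, where $g'$ is fixed, $\|g'-g\|\le\sigma$, and $\xi_1,\xi_2$ are independent and $\sigma$-subgaussian. Here $\sigma=C/\sqrt n$.*

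*Proof.* Take $\hat F_0$ to be a sample mean.

**Mechanisms.** In case (a), put $\hat w=w$ and $e=0$. In case (b), use the first part to estimate $\pi_{iz}=\mathbb E[W_i\mid Z_i=z]$ and $\ell_{iz}=\mathbb E[\ell\mid Z_i=z]$ by cell averages, with value $1/2$ in empty cells.

Let $p_{iz}=\mathbb P(Z_i=z)$. Given the cell count $N$, each estimation error has fourth moment at most $C/(N+1)^2$. Also $\mathbb E(N+1)^{-2}\le C/(np_{iz})^2$. By Cauchy–Schwarz and Markov's inequality, with probability at least $0.99$,
$$
\sum_{i,z}p_{iz}(\pi_{iz}-\hat\pi_{iz})^2\le\frac{Cd}n,\qquad
\sum_{i,z}p_{iz}^2(\pi_{iz}-\hat\pi_{iz})^2(\ell_{iz}-\hat\ell_{iz})^2\le\frac{Cd}{n^2}.\tag{5}
$$
Condition on such a first part. For a new observation, abbreviate $\pi_i=\pi_{iZ_i}$, and likewise for the estimates. Put $e^2=\sum_i(\pi_i-\hat\pi_i)^2$, so that $\mathbb Ee^2\le Cd/n$.

The estimated density ratio is $\hat w_\delta=w_\delta\exp\Theta(\delta)$, where
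$$
\Theta(\delta)=\sum_i\log\frac{1+\pi_i(\exp s_i-1)}{1+\hat\pi_i(\exp s_i-1)}.
$$
The $i$th summand vanishes at $s_i=0$, and its first two derivatives are at most $C|\pi_i-\hat\pi_i|$ in absolute value. Thus $|\Theta|$, $\|\nabla\Theta\|$ and $\|\nabla^2\Theta\|$ are at most $Ce$.

**Nonlinear part.** Put $\phi_\delta=\ell(\hat w_\delta-1-\langle\nabla\hat w_0,\delta\rangle)$ and $\mathcal G=\{e\le1\}$, so that $\mathbb P(\mathcal G^c)\le Cd/n$. On $\mathcal G$ we have $|\nabla^2(\hat w_\delta-w_\delta)[u,v]|\le Ce\mathcal Y$. By (3) and Taylor's formula, on the ball of radius $\lambda$,
$$
\|(\phi_\delta-\phi_{\delta'})1_{\mathcal G}\|_{L^2}\le C\lambda\|\delta-\delta'\|,\qquad
|\mathbb E[\phi_\delta1_{\mathcal G}]-G(\delta)|\le C\lambda^2\sqrt{d/n}.
$$

Take $\lambda2^{-j}$-nets of this ball of size at most $(3\cdot2^j)^d$, starting with $\{0\}$. Let $\delta^{(j)}$ be the point of the $j$th net nearest to $\delta$. At level $j\ge1$ there are at most $\exp(Cjd)$ increments $\phi_{\delta^{(j)}}-\phi_{\delta^{(j-1)}}$. For each, take the median of $C'jd$ block means from the second part, with $C'$ large.

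With probability at least $3/4$, a block lies entirely in $\mathcal G$ and its mean is within $C\lambda^22^{-j}\sqrt{jd/n}$ of the expectation of the increment times $1_{\mathcal G}$. By Hoeffding's inequality and a union bound, all medians at all levels are this accurate with probability at least $0.99$. If there are too few observations to form the blocks, the estimate zero is already this accurate. Summing over $j$ defines $\tilde G$ and gives the bound.

**Gradient.** In case (a), let $y_1,y_2$ be the averages of $\ell S$ on the last two parts. In case (b), average the vector $\big((\ell-\hat\ell_i)(W_i-\hat\pi_i)D_i\big)_i$ instead. It equals $U+U'$, where
$$
U=\ell S-(\hat\ell_i\epsilon_iD_i)_i,\qquad U'=\big((\ell-\hat\ell_i)(\pi_i-\hat\pi_i)D_i\big)_i.
$$
The vector $U-g$ is $C$-subgaussian. By (5) and $\|U'\|\le e$, each average of $U'$ has mean squared norm at most $Cd/n^2\le C/n$.

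Condition, separately in each part, on this average having norm at most $C/\sqrt n$. Each event has probability at least $0.99$. The vectors $y_1,y_2$ remain independent and identically distributed, and $\|\langle y_j-g,u\rangle\|_{\psi_2}\le C/\sqrt n$ for all unit $u$. Let $g'$ be their common mean. ∎

Since $\mathbb E\|\xi_1\|^2\le\sigma^2d$, it follows that with probability at least $0.9$,
$$
\sup_{\|\delta\|\le\lambda}\big|\langle y_1,\delta\rangle+\tilde G(\delta)-(F(\delta)-F(0))\big|\le C\lambda\sqrt{d/n}.\tag{6}
$$

## C Proof of Theorem 1

Put $X=W$ in the Gaussian model and $X=2W-1$ in the coin model. The score is $X$ or $X/2$, respectively. It suffices to prove each of the three terms separately.

### C.1 The first two terms

For the first term, take $\ell$ independent of $X$, and compare the Bernoulli means $1/2$ and $1/2+c/\sqrt n$.

For the second, we need two facts about a block $X'$ of $q$ coordinates. For $\psi\in L^2$, the map $u\mapsto\mathbb E[\psi\sin\langle u,X'\rangle]$ is odd. It is $\|\psi\|_{L^2}$-Lipschitz because $X'$ is isotropic. For $u$ uniform on the sphere, concentration of measure gives
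$$
\big\|\mathbb E_X[\psi\sin\langle u,X'\rangle]\big\|_{\psi_2}\le C\|\psi\|_{L^2}/\sqrt q.\tag{7}
$$
Next, $z\sin z\ge z^2-z^4/6$, and $\mathbb E\langle u,X'\rangle^4\le3$ for unit $u$. So the derivative of $\mathbb E_{tu}\sin\langle u,X'\rangle$ at $t=0$ is at least $1/4$. By (3), for a constant $t_0>0$,
$$
\mathbb E_{tu}\sin\langle u,X'\rangle\ge t/8\qquad(0\le t\le t_0).\tag{8}
$$

The case $d=1$ is covered by the first term. For $d\ge2$, take disjoint blocks $X',X''$ of size $\lfloor d/2\rfloor$ and independent uniform unit vectors $u,v$. Let
$$
\mathbb P(\ell=1\mid X)=\tfrac12\big(1+a\sin\langle u,X'\rangle\sin\langle v,X''\rangle\big),\qquad a=c\sqrt{d/n}.
$$
By (8), $F^*\ge1/2+ca\lambda^2$. For $a=0$ we have $F^*=1/2$.

The $\chi^2$-divergence of the mixture from this null is $\mathbb E(1+a^2k_1k_2)^n-1$. Here $k_1=\mathbb E_X[\sin\langle u,X'\rangle\sin\langle u',X'\rangle]$ for an independent copy $u'$, and $k_2$ is the analogue for $v$. By (7), the divergence is at most $\mathbb Ee^{na^2|k_1k_2|}-1\le0.01$ when $c$ is small. Le Cam's method gives the second term.

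### C.2 A maximizer that evaluates a circuit

For bounded $K$, the first term dominates the third. We therefore take $K$ large, and $o(\cdot)$ refers to $K\to\infty$. Put
$$
k=\lfloor K/\log^2K\rfloor,\quad J=\lceil\log_2\log_2K\rceil+1,\quad\varrho=2\sqrt{J+1},\quad\theta=C_2^{-J},\quad\Delta=\theta^{J+1},
$$
where $C_2$ is chosen below. Then $\Delta=\exp(-\Theta((\log\log K)^2))$.

We prove the lower bound $c\Delta^2\lambda\sqrt{K/n}$. It follows from the first term if $\lambda<K^{-1/2}$, and from the second if $\lambda>\Delta^2$. We may thus assume
$$
K^{-1/2}\le\lambda\le\Delta^2.\tag{9}
$$
We also have $K^3\le8\lambda^4n$.

Let $A=(A_1,\dots,A_J)$ be independent $k\times k^2$ standard Gaussian matrices, and put $Q_j(u,v)=k^{-1/2}A_j(u\otimes v)$. Independently draw $x_0\sim\mathcal N(0,I/k)$, and set
$$
x_j=Q_j(x_{j-1},x_{j-1})/\|x_{j-1}\|^2.
$$
Each $x_j$ has law $\mathcal N(0,I/k)$. For a constant $C_1\ge1$, with probability $1-o(1)$, all $j,u,v$ satisfy
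$$
\|Q_j(u,v)\|\le C_1\|u\|\|v\|,\qquad k^{-1/2}\|A_j\|_F\le2k,\qquad\big|\|x_j\|^2-1\big|\le k^{-1/4}.\tag{10}
$$
The first bound follows from a union bound over three constant-precision nets of the sphere. The other two follow from Chebyshev's inequality.

For $s\in\{-1,0,1\}$ and $y=(y_0,\dots,y_J)$, define
$$
\Lambda_s(y)=\langle x_0,y_0\rangle+s\Delta\langle x_J,y_J\rangle-\frac12\sum_{j=0}^J\theta^j\|y_j\|^2+\sum_{j=1}^J\theta^j\langle Q_j(y_{j-1},y_{j-1}),y_j\rangle.
$$
Let $M_s$ be its maximum over $\|y\|\le\varrho$.

**Lemma 3.** *With probability $1-o(1)$, both signs $s=\pm1$ satisfy $s(M_s-\mathbb E[M_0\mid A])\ge(1/2-o(1))\Delta$.*

*Proof.* Assume (10). At any maximizer of any $\Lambda_s$, with Lagrange multiplier $\mu\ge0$,
$$
(1+\mu\theta^{-j})y_j=Q_j(y_{j-1},y_{j-1})+\theta e_j,\qquad\|e_j\|\le2C_1\varrho^2.
$$
For $j=0$, the first term on the right is read as $x_0$.

Put $c_{-1}=1$, $c_j=c_{j-1}^2/(1+\mu\theta^{-j})$, $\varepsilon_{-1}=0$ and $\varepsilon_j=\|y_j-c_jx_j\|$. Whenever $\varepsilon_{j-1}\le1$,
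$$
\varepsilon_j\le5C_1\varepsilon_{j-1}+2C_1\theta\varrho^2+2k^{-1/4}.
$$
Choose $C_2=7C_1$. Since $(5C_1)^J$ is polylogarithmic in $K$, induction gives $\max_j\varepsilon_j=o(1)$. As $0\le c_j\le1$, we get $\|y\|<\varrho$. Hence $\mu=0$, every $c_j$ equals one, and $\langle x_J,y_J\rangle\ge1/2$.

Evaluating $\Lambda_1$ at a maximizer of $\Lambda_0$ gives $M_1\ge M_0+\Delta/2$. Evaluating $\Lambda_0$ at a maximizer of $\Lambda_{-1}$ gives $M_0\ge M_{-1}+\Delta/2$.

Finally, for every $A$, the value $M_0$ is $\varrho$-Lipschitz in $x_0$. The Gaussian Poincaré inequality gives $\operatorname{var}(M_0\mid A)\le\varrho^2/k=o(\Delta^2)$. ∎

### C.3 The sign is hidden

**Lemma 4.** *Let $b=C_3J$, with $C_3$ large. Let $s$ be a uniform sign, and put*
$$
z_0=x_0+b\xi_0,\qquad z_1=sx_J+b\xi_1,
$$
*with independent $\xi_0,\xi_1\sim\mathcal N(0,I/k)$. No rule based on $(A,z_0,z_1)$ guesses $s$ with probability greater than $0.55$.*

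*Proof.* Fix $s$. We compare with the reference law in which $z_1\sim\mathcal N(0,(1+b^2)I/k)$ is independent of $(A,z_0)$.

To compute the $\chi^2$-divergence, draw $x_0,x_0'$ independently from the posterior given $z_0$, and pass both through the same circuit. Let $\rho_j$ be the cosine of the angle between $x_j$ and $x_j'$. After averaging over $A_J$, the two noisy outputs are jointly Gaussian with coordinate correlation $r=\rho_{J-1}^2/(1+b^2)$.

Let $\varphi$ be the standard normal density, and $\varphi_r$ the bivariate one with correlation $r$. Direct integration gives $\int\varphi_r(z,z)/\varphi(z)\,dz=1/(1-r)$. Therefore
$$
1+\chi^2=\mathbb E(1-r)^{-k}\le\mathbb E\exp(2k\rho_{J-1}^2/b^2).\tag{11}
$$

The pair $(x_0,x_0')$ is Gaussian with coordinate correlation $1/(1+b^2)\le1/8$. Given the earlier layers, $(x_j,x_j')$ is Gaussian with coordinate correlation $\rho_{j-1}^2$. Applying Bernstein's inequality to the inner product and the two squared norms gives
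$$
\rho_0=\frac1{1+b^2}+e_0,\qquad\rho_j=\rho_{j-1}^2+e_j,\qquad\|e_j\|_{\psi_2}\le\frac C{\sqrt k},
$$
where we also used $|e_j|\le2$.

Put $\bar e=\max_{j<J}|e_j|$. If $\bar e\le1/8$, induction gives $|\rho_j|\le\max\{2\bar e,\ 2^{-1-2^j}\}$. In all cases, then, $|\rho_{J-1}|\le8\bar e+1/K$. So $\|\rho_{J-1}\|_{\psi_2}\le CJ/\sqrt k$.

For large $C_3$, (11) gives $\chi^2\le0.01$. The law for each sign is thus within total variation $0.05$ of the reference law. ∎

### C.4 Realizing the circuit with a bounded loss

**A multilinear version.** Introduce a second copy $y'$ and two scalars $\zeta,\zeta'$. In $\Lambda_s$, replace $\|y_j\|^2$ by $\langle y_j,y_j'\rangle$, and replace $Q_j(y_{j-1},y_{j-1})$ by $Q_j(y_{j-1},y_{j-1}')$. Call the result $\tilde\Lambda_s$. For $v=(y,y',\zeta,\zeta')$, put
$$
P_s(v)=\tilde\Lambda_s(y,y')+\Delta^{-2}\big(\langle y,y'\rangle+\zeta\zeta'\big).
$$
This polynomial is multilinear in $D=2(J+1)k+2\le d$ variables. On the event (10),
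$$
\max_{\|v\|\le\sqrt2\varrho}P_s(v)=\Delta^{-2}\varrho^2+M_s+o(\Delta).\tag{12}
$$
For the lower bound, take $y=y'$ and use $\zeta=\zeta'$ to reach the boundary. For the upper bound, note that
$$
\langle y,y'\rangle+\zeta\zeta'\le\varrho^2-\tfrac12\|y-y'\|^2,\qquad
\tilde\Lambda_s(y,y')\le\Lambda_s\big(\tfrac{y+y'}2\big)+C\varrho^2\|y-y'\|.
$$
Maximizing over $\|y-y'\|$ leaves an excess of at most $C\varrho^4\Delta^2$.

Let $t=\mathbb E_\delta X$. In the Gaussian model $t=\delta$, and we put $\lambda'=\lambda$. In the coin model $t_i=\tanh(\delta_i/2)$, and we put $\lambda'=\lambda/2$. In both, the feasible values of $t$ contain the ball of radius $(1-\lambda^2)\lambda'$ and lie in the ball of radius $\lambda'$. Shrinking the ball in (12) by the factor $1-\lambda^2$ changes the maximum by at most $C\Delta^{-2}\varrho^2\lambda^2$. This is $o(\Delta)$ by (9).

**The loss.** Use only the first $D$ coordinates. For a small constant $c_1$, set $\gamma=c_1\lambda\sqrt{k/n}/(\varrho b)$ and write
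$$
\gamma P_s(\sqrt2\varrho\,t/\lambda')=\langle\beta,t\rangle+p(t),
$$
where $p$ collects the terms of degree two and three. The polynomial $p$ depends only on $A$. Let $\bar p$ be $p$ clipped to $[-1,1]$, and let $\Phi$ be the normal distribution function. Define
$$
\mathbb P(\ell=1\mid X)=\tfrac14\big(1+\bar p(X)\big)+\tfrac12\Phi\big(\sqrt{\pi/2}\,\langle\beta,X\rangle\big).\tag{13}
$$

Assume (10). The $L^2$ norm of $p(X)$ is the Euclidean norm of its coefficients, so it is at most
$$
a:=C\gamma(\varrho/\lambda)^3k\le\frac{Ck^{3/2}}{\lambda^2\sqrt n}\le\frac C{\log^3K}.
$$
By (T5) and Markov's inequality, $\mathbb P(|p(X)|>1)\le e^{-c\log^2K}$. Also $a\le\gamma K^3$ by (9). Hölder's inequality and (3) give
$$
|\mathbb E_\delta(p-\bar p)|\le C\|p\|_{L^4}\,\mathbb P(|p|>1)^{1/4}=o(\gamma\Delta).
$$
Next, $\|\beta\|\le C\varrho\gamma/\lambda\le C\sqrt{k/n}$. Linearizing $\Phi$ in (13) therefore costs at most
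$$
C\,\mathbb E_\delta|\langle\beta,X\rangle|^3\le C\|\beta\|^3\le C\varrho\gamma K^{-3/2}=o(\gamma\Delta).
$$
Multilinearity gives $\mathbb E_\delta p(X)=p(t)$. Together with (12), these bounds show that
$$
F^*=\tfrac12+\tfrac\gamma4\big(\Delta^{-2}\varrho^2+M_s\big)+o(\gamma\Delta).\tag{14}
$$

**The reduction.** We simulate a sample from (13) using only $(A,z_0,z_1)$. Put $\beta'=\sqrt{\pi/2}\,\beta$. Its two nonzero blocks are $x_0$ and $s\Delta x_J$, each multiplied by $\sqrt\pi\varrho\gamma/\lambda'$. Rescaling $z_0,z_1$ and adding independent noise produces
$$
z\sim\mathcal N(\beta',\sigma_0^2I_D),\qquad\sigma_0=\frac{\sqrt\pi\varrho\gamma b}{\lambda'\sqrt k}\le\frac{Cc_1}{\sqrt n}.
$$

Draw $n$ copies of $X$, and let $\mathbf X$ be the matrix of their first $D$ coordinates. Since $D\le n$, a net argument gives $\|\mathbf X\|\le C\sqrt n$ with probability $1-o(1)$. For small $c_1$, this implies $\sigma_0\|\mathbf X\|\le1$. Then
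$$
\mathbf Xz+\mathcal N(0,I-\sigma_0^2\mathbf X\mathbf X^\top)\sim\mathcal N(\mathbf X\beta',I).
$$
For each observation, with probability $1/2$ output the indicator that the corresponding entry is positive. Otherwise output a Bernoulli variable with mean $(1+\bar p(X))/2$. The resulting sample has law (13), up to total variation $o(1)$.

Suppose an estimator had error less than $\gamma\Delta/10$. Compare its output with $\frac12+\frac\gamma4(\Delta^{-2}\varrho^2+\mathbb E[M_0\mid A])$. By (14) and Lemma 3, this recovers $s$ with probability at least $2/3-o(1)$, contradicting Lemma 4. Since $\gamma\Delta/10\ge c\Delta^2\lambda\sqrt{K/n}$, Theorem 1 follows. ∎

## D Proofs of the upper bounds

In Sections D.1 and D.3 we observe $y_j=g+\xi_j$, where $\xi_1,\xi_2$ are independent and $\sigma$-subgaussian. Put $\bar y=(y_1+y_2)/2$, $\bar\xi=\bar y-g$ and $\zeta=(y_1-y_2)/2$.

### D.1 Debiasing one concave program

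Let $\mathcal A=s+\mathcal S^\perp$ be an affine subspace that meets the open unit ball. Let $q$ be a quadratic that is concave along $\mathcal A$. Let $N$ be a seminorm, and put $\omega=\mathbb EN(\Gamma)$. For a fixed point $a$ and for $\mu>0$, define
$$
V=\max_{x\in\mathcal A\cap\mathbb B}\{\langle g,x\rangle+q(x)-N(x-a)\},
$$
$$
\Psi_\mu(y)=\max_{x\in\mathcal A}\left\{\langle y,x\rangle+q(x)-N(x-a)+\tfrac\mu2(1-\|x\|^2)\right\}.
$$
Let $B_\mu$ be the inverse of the compression of $\mu I-\nabla^2q$ to $\mathcal S^\perp$, extended by zero. With $\mu$ ranging over $\{\tau,2\tau,\dots\}$, put
$$
\hat V=\inf_\mu\left\{\Psi_\mu(\bar y)-\tfrac12\zeta^\top B_\mu\zeta\right\},\qquad\Xi=\sup_\mu|\xi_1^\top B_\mu\xi_2|.
$$

**Lemma 5.**

- *(a) With probability at least $1-e^{-t}$, $\hat V\le V+\tau+C\sigma\sqrt t+\Xi$.*
- *(b) With probability at least $0.99$, $\hat V\ge V-C(\sigma+\sigma^2/\tau+\sigma\omega/\tau)-\Xi$.*

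The seminorm does not appear in (a), which is the only bound that we will need uniformly over many programs.

*Proof.* Let $x^*$ attain $V$, and let $x_\mu$ attain $\Psi_\mu(g)$. Moving from $x_\mu$ by $v\in\mathcal S^\perp$ lowers the objective of $\Psi_\mu(g)$ by at least $\frac12v^\top(\mu I-\nabla^2q)v$. In particular,
$$
\Psi_\mu(g)\ge V+\tfrac\mu2\|x_\mu-x^*\|^2.\tag{15}
$$
The same fact gives the upper inequality in
$$
-2N(B_\mu\bar\xi)\le\Psi_\mu(\bar y)-\Psi_\mu(g)-\langle x_\mu,\bar\xi\rangle-\tfrac12\bar\xi^\top B_\mu\bar\xi\le0.\tag{16}
$$
For the lower inequality, test the point $x_\mu+v$ with $v=B_\mu\bar\xi$. By optimality of $x_\mu$, the derivative of the smooth part along $v$ is at most $N(v)$ in absolute value. The penalty changes by at most another $N(v)$. We also have the identity
$$
\bar\xi^\top B_\mu\bar\xi-\zeta^\top B_\mu\zeta=\xi_1^\top B_\mu\xi_2.
$$

For (a), Slater's condition gives an optimal multiplier $\mu^*\ge0$. A grid point $\mu\in[\mu^*,\mu^*+\tau]$ satisfies $\Psi_\mu(g)\le V+\tau/2$. Then (15) gives $\|x_\mu\|\le2$. Apply (16) and the subgaussian tail bound to $\langle x_\mu,\bar\xi\rangle$.

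For (b), let $u_\mu$ be a unit vector parallel to $x_\mu-x^*$. By (15),
$$
\Psi_\mu(g)+\langle x_\mu,\bar\xi\rangle\ge V+\langle x^*,\bar\xi\rangle-\frac{\langle u_\mu,\bar\xi\rangle^2}{2\mu}.
$$
With probability at least $0.995$, we have $|\langle x^*,\bar\xi\rangle|\le C\sigma$, and $\langle u_{i\tau},\bar\xi\rangle^2\le C\sigma^2i$ for all $i\ge1$.

Finally, $\|B_{i\tau}-B_{(i+1)\tau}\|\le1/(i(i+1)\tau)$. Telescoping and (T1) give $\mathbb E\sup_\mu N(B_\mu\bar\xi)\le C\sigma\omega/\tau$. Markov's inequality and (16) finish the proof. ∎

### D.2 Proof of Proposition 1

Fix a symmetric matrix $H$, and let $E_j$ project onto its top $j$ eigenvectors. If $\phi:\mathbb R\to[0,1/\tau]$ is nondecreasing, then $\phi(H)=\sum_jc_jE_j$ with $c_j\ge0$ and $\sum_jc_j\le1/\tau$. Condition on $\xi_2$, and apply (T1) and Doob's maximal inequality. This gives
$$
\mathbb E\sup_\phi|\xi_1^\top\phi(H)\xi_2|\le\tau^{-1}\mathbb E\max_j|\xi_1^\top E_j\xi_2|\le C\sigma^2\sqrt d/\tau.\tag{17}
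$$

Use Lemma 5 with $\mathcal A=\mathbb R^d$, $N=0$ and $q(x)=\frac12x^\top Hx+\frac\nu2(1-\|x\|^2)$, where $\nu$ is the positive part of the top eigenvalue of $H$. Then
$$
V=\max_{x\in\mathbb B}\{\langle g,x\rangle+\tfrac12x^\top Hx\}.
$$
Indeed, if $\nu>0$, the concave objective is affine along a top eigenvector, so it has a maximizer on the sphere.

An optimal multiplier is at most $\|g\|$. When $\|g\|\le1$, the proof of Lemma 5 therefore applies to the finite grid in (2). With $\sigma=C/\sqrt n$ and $\tau=d^{1/4}/\sqrt n$, Lemma 5 and (17) give, with probability at least $0.95$,
$$
\lambda|\hat V-V|\le C\lambda d^{1/4}/\sqrt n\le C(1+\lambda^2\sqrt d)/\sqrt n.\tag{18}
$$

By direct calculation, (2) equals $\hat{\mathbb E}[\ell]+\lambda\hat V$. For unit $u$, we have $|\ell\nabla^2w_0[u,u]|\le\langle S,u\rangle^2+1$. Bernstein's inequality and a $1/4$-net then bound the operator-norm error of the sample Hessian by $C\sqrt{d/n}$, with probability at least $0.95$. Adding the error of the sample mean proves the first claim.

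Put $\lambda_0=1/(4\sqrt\kappa)$. The second claim follows from Lemma 1 when $\lambda\le\lambda_0$, and from (3) otherwise. ∎

### D.3 Reducing to few concave programs

**Lemma 6.** *Let $2\le k\le d/2$, $d\le n$, $L=\log n$, $\sigma=C/\sqrt n$ and $\|g\|\le C$. Let $f(x)=\frac12x^\top Hx+R(x)$ be known, where $\|H\|\le C$ and $R(x)=\sum_{r\ge3}R_r[x^{\otimes r}]$ with symmetric tensors $R_r$. Suppose that*
$$
\sum_{r\ge3}4^r\|R_r\|_F^2\le\alpha^2,\qquad\alpha\le C\min\{1,\sigma k^{3/2}\}.
$$
*Put $\tau=\sigma(d^{1/4}+\sqrt{kL})$. Then $V_f=\max_{x\in\mathbb B}\{\langle g,x\rangle+f(x)\}$ can be estimated from $y_1,y_2$ to within $C\tau$, with probability at least $0.9$.*

*Proof.* **Step 1: Important directions.** Define the symmetric trilinear map
$$
\mathbf T[u,v,w]=\big(2^rR_r[u,v,w,\cdot,\dots,\cdot]\big)_{r\ge3},
$$
with values in a Hilbert direct sum. Its range spans a finite-dimensional space. For $z\in\mathbb B$,
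$$
\nabla^3R(z)[u,v,w]=\langle\mathbf T[u,v,w],\Phi(z)\rangle,\qquad\|\Phi(z)\|\le C_0,
$$
where $\Phi(z)=\big(r(r-1)(r-2)2^{-r}z^{\otimes(r-3)}\big)_{r\ge3}$.

Define $A\succeq0$ by $\|Au\|=\|\mathbf T[u,\cdot,\cdot]\|_F$, so that $\operatorname{tr}A^2\le\alpha^2$. Let $\Pi_j$ project onto the top $j$ eigenvectors of $A$. For $h,h'\in\mathbb B$,
$$
\|A(I-\Pi_j)\|\le\frac\alpha{\sqrt{j+1}},\qquad\|\nabla^2R(h)-\nabla^2R(h')\|_F\le C_0\|A(h-h')\|.\tag{19}
$$

Put $P=I-\Pi_k$ and $M(y)=\mathbf T[Py,Py,\cdot]$. Define the seminorm $N(v)=C_0\sup_{y\in\mathbb B}\|M(y)v\|$. We claim that
$$
\omega=\mathbb EN(\Gamma)\le C\alpha\sqrt{L/k}.\tag{20}
$$
The process $M\mapsto\|M\Gamma\|$ has increments of $\psi_2$-norm at most $C\|M-M'\|_F$. Write the entries of $M(y)$ as $y^\top M_ay$, with $M_a$ symmetric. By (T1), $\omega\le C\,\mathbb E\|\sum_a\Gamma_aM_a\|$. For unit $u$, we have $\sum_a\|M_au\|^2\le\|APu\|^2\le\alpha^2/k$. Now (T3) gives (20).

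For $h\in\Pi_k\mathbb B$, let $q_h$ be the second-order Taylor polynomial of $f$ at $h$, and put $\rho_h=f-q_h$. On the convex slice $\{x\in\mathbb B:\Pi_kx=h\}$,
$$
\nabla\rho_h(x)=\int_0^1(1-t)\nabla^3R(h+tPx)[Px,Px,\cdot]\,dt.
$$
Any two points of this slice therefore satisfy
$$
|\rho_h(x)-\rho_h(x')|\le N(x-x').\tag{21}
$$

**Step 2: The programs.** A program is indexed by a triple $p=(h,s,a)$, chosen as follows.

1. Choose $h\in\Pi_k\mathbb B$ with coordinates in $n^{-2}\mathbb Z$, in the eigenbasis of $A$. Put $H_h=H+\nabla^2R(h)$, and let $U_h$ be the span of its top $2k$ eigenvectors. Let $\nu_h$ be the least nonnegative multiple of $\tau$ that is at least its $2k$-th largest eigenvalue.
2. Extend the orthonormal basis of $\operatorname{range}\Pi_k$ to one of $\mathcal S_h=\operatorname{range}\Pi_k+U_h$. Choose $s\in\mathcal S_h$ with coordinates in $n^{-2}\mathbb Z$, such that $\Pi_ks=h$ and $\|s\|<1$. Put $\mathcal A=s+\mathcal S_h^\perp$.
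3. Choose $a$ among the centers of a cover of $\mathcal A\cap\mathbb B$ given by (T2).

There are at most $e^{CkL}$ triples. Let $V_p$ be the value defined in Section D.1, with
$$
q(x)=q_h(x)+\rho_h(a)+\tfrac{\nu_h}2(1-\|x\|^2).
$$
This quadratic is concave along $\mathcal A$, because $\mathcal S_h^\perp\subseteq U_h^\perp$. We claim that
$$
\big|\max_pV_p-V_f\big|\le C(\tau+\omega/\sqrt k+1/n)\le C\tau.\tag{22}
$$

For one direction, take a point of the open ball whose value is within $1/n$ of $V_f$. Round its first $k$ coordinates toward zero to obtain $h$. Then round its other coordinates in $\mathcal S_h$ toward zero to obtain $s$. The objective is $C$-Lipschitz, so the resulting point $x$ loses at most $C/n$. Choose $a$ with $N(x-a)\le C\omega/\sqrt k$. By (21), $q(x)-N(x-a)\ge f(x)-2N(x-a)$.

For the other direction, take any $p$ and any $x\in\mathcal A\cap\mathbb B$. If $\nu_h=0$, then (21) gives $q(x)-N(x-a)\le f(x)$.

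If $\nu_h>0$, consider $U_h\cap(\operatorname{range}\Pi_k)^\perp\cap x^\perp$. This subspace has dimension at least $k-1$. By Jensen's inequality, the Gaussian mean of $N$ on it is at most $\omega$. So it contains a unit vector $z$ with $N(z)\le C\omega/\sqrt k$. Put
$$
x'=x\pm\sqrt{1-\|x\|^2}\,z,
$$
with the sign that makes the first-order change in $\langle g,\cdot\rangle+q_h$ nonnegative. The point $x'$ lies in the same slice, and $z^\top H_hz\ge\nu_h-\tau$. By (21),
$$
\langle g,x'\rangle+f(x')\ge\langle g,x\rangle+q(x)-N(x-a)-N(z)-\tau/2.
$$
This proves (22).

**Step 3: Uniform control of the bilinear noise.** Let $B_{p,\mu}$ be the matrix $B_\mu$ of program $p$. We show that, with probability at least $0.97$,
$$
\sup_{p,\mu}|\xi_1^\top B_{p,\mu}\xi_2|\le C\sigma^2\left(\frac{\sqrt d+kL}\tau+\frac{\alpha L^{3/2}}{\tau^2}\right)\le C\tau.\tag{23}
$$
Write $\mu=i\tau$ and $\phi_{\nu,\mu}(t)=1/(\mu+(\nu-t)_+)$.

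First we compare $B_{p,\mu}$ with $\phi_{\nu_h,\mu}(H_h)$. Let $M=\mu I+(\nu_hI-H_h)_+$. Its compression to $\mathcal S_h^\perp$ equals that of $\mu I-\nabla^2q$. Hence $M^{1/2}B_{p,\mu}M^{1/2}$ is an orthogonal projection of corank at most $3k$. So $M^{-1}-B_{p,\mu}$ has rank at most $3k$ and norm at most $1/\mu$. Apply (T4) with $t=C'ikL$, and take a union bound over $p$ and $i$. For large $C'$, all these differences contribute at most $C\sigma^2kL/\tau$, with probability at least $0.99$.

Next we connect $0$ to $h$ through the points $\Pi_jh$, for $j=0,1,2,4,\dots,k$. A Lipschitz scalar function has the same Lipschitz constant as a map on symmetric matrices in Frobenius norm. For consecutive indices $j<j'$, (19) therefore shows that
$$
\phi_{\nu,\mu}(H_{\Pi_{j'}h})-\phi_{\nu,\mu}(H_{\Pi_jh})
$$
has Frobenius norm at most $C\alpha/(\mu^2\sqrt{j+1})$. Its operator norm is at most $1/\mu$.

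There are at most $C\sqrt n$ values of $\nu$. For fixed $i$ and $j$, there are thus at most $e^{C(j+1)L}$ such increments. Apply (T4) with $t=C'i(j+1)L$. With probability at least $0.99$, every increment contributes at most
$$
C\sigma^2\big(\alpha\sqrt L/\tau^2+(j+1)L/\tau\big).
$$
The chain has at most $CL$ links, and their indices sum to at most $Ck$. Its starting point is $\phi_{\nu,\mu}(H)$, which (17) controls uniformly in $\nu$ and $\mu$. This proves the first inequality in (23). The second follows from the choice of $\tau$ and from $\alpha\le C\sigma k^{3/2}$.

**Step 4: The estimator.** Output $\max_p\hat V_p$. Apply Lemma 5(a) to all programs, with $t=CkL$. Apply Lemma 5(b) only to a program that maximizes $V_p$. By (20),
$$
\sigma\omega/\tau\le C\sigma^2k\sqrt L/\tau\le C\tau.
$$
Together with (22) and (23), this bounds the error by $C\tau$. ∎

### D.4 Proof of Theorem 2

If $\lambda>\lambda_0$ or $d\le4K$, output the supremum of $\hat F_0+\langle y_1,\delta\rangle+\tilde G(\delta)$. The bound follows from Lemma 2 and (6).

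Otherwise, consider all series $\sum_{r\ge2}\hat T_r[\delta^{\otimes r}]$ with symmetric tensors satisfying $\|\hat T_r\|_F\le\kappa^{r/2}$. They form a compact class of functions on the ball of radius $\lambda$, and it contains $G$ by Lemma 1. Let $\hat G$ be a member closest to $\tilde G$ in the supremum norm. On the event of Lemma 2, $\sup|\hat G-G|\le C\lambda^2\sqrt{d/n}$.

Condition as in Lemma 2. Put $f(x)=\hat G(\lambda x)/\lambda$, and define $V_f$ using the mean $g'$. Then
$$
|F^*-\hat F_0-\lambda V_f|\le C\big(n^{-1/2}+\lambda^2\sqrt{d/n}\big).
$$
The function $f$ has the form required in Lemma 6, with $H=2\lambda\hat T_2$ and
$$
\alpha^2=\lambda^{-2}\sum_{r\ge3}(4\kappa\lambda^2)^r\le C\lambda^4.
$$

If $n\le\lambda^{-6}$, discard $R$. This changes $\lambda V_f$ by at most $C\lambda^3\le C/\sqrt n$. Estimate the remaining quadratic problem as in (18), using the infinite grid.

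If $n>\lambda^{-6}$, then $K\ge(\lambda^4n)^{1/3}\ge n^{1/9}$, so $L\le9\log K$. Lemma 6 applies with $k=2K$. It estimates $\lambda V_f$ to within
$$
C\lambda\big(d^{1/4}+\sqrt{K\log K}\big)/\sqrt n.
$$
Since $2\lambda d^{1/4}\le1+\lambda^2\sqrt d$, the theorem follows. ∎

## E Remaining proofs

### E.1 Proof of Corollary 1

If $n=O(d/\lambda^2+\lambda^{-6})$, then $\lambda^3=O(n^{-1/2}+\lambda^2\sqrt{d/n})$. Proposition 1 and Theorem 1 give optimality.

Otherwise, $\lambda^6n/(1+\lambda^4d)\to\infty$ along a subsequence. Then $\lambda^4n\to\infty$ as well, and the bound in Theorem 2 is $o(\lambda^3)$. With $X$ as in Appendix C, take
$$
\mathbb P(\ell=1\mid X)=\tfrac12(1+\sin X_1\sin X_2\sin X_3).
$$
The shift gradient and Hessian vanish, so $F^*_{\rm Taylor}=1/2$. By (8), $F^*\ge1/2+c\lambda^3$. By Proposition 1, the estimator (2) then has error at least $c\lambda^3-o(\lambda^3)$. ∎

### E.2 Proof of Proposition 2

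For the upper bound, take a near-maximizer of the estimate in (6).

For the lower bound, draw $u$ uniformly from the sphere, and let
$$
\mathbb P(\ell=1\mid X)=\tfrac12(1+a\sin\langle u,X\rangle),\qquad a=c_2\sqrt{d/n}.
$$
Write $F_u$ for the shifted loss. By (8), $F_u^*\ge1/2+ca\lambda$.

For each fixed feasible $\delta$,
$$
F_u(\delta)-\tfrac12=\tfrac a2\,\mathbb E_X[(w_\delta-1)\sin\langle u,X\rangle].
$$
By (3) and (7), this function of $u$ has $\psi_2$-norm at most $Ca\lambda/\sqrt d$.

One observation has Kullback–Leibler divergence at most $a^2$ from the null, so the mutual information between $u$ and the sample is at most $na^2$. The Donsker–Varadhan variational formula gives, for every rule $\hat\delta$,
$$
\mathbb E\big(F_u(\hat\delta)-\tfrac12\big)^2\le Ca^2\lambda^2\,\frac{na^2+1}d=Ca^2\lambda^2(c_2^2+1/d).
$$
Take $c_2$ small and $d$ large. By Markov's inequality, $F_u^*-F_u(\hat\delta)\ge ca\lambda/2$ with probability at least $1/2$ under the prior. The same therefore holds for some fixed $u$. ∎
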